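# Lower Bounds for Detecting Unsolvable STRIPS Models through Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an unsolvable STRIPS instance $U$ embeds in an instance $P$, then $P$ is unsolvable. Finding an embedding is NP-complete, but a test for unsolvability might profit from one without finding it. We study how efficient such a test can be.

We first prove unconditional bounds for *Horn tests*. These are Horn programs, with arbitrary auxiliary atoms and recursion, that read $P$ only through facts favourable to its solvability. For each fixed $d\ge2$, we give a single instance $U$ with $2d-1$ fluents whose detection, among instances with $N$ fluents and $N$ operators, needs Horn tests of size $N^{d+1}$ up to polylogarithmic factors. The critical-path heuristic $h^d$ attains this bound. For arbitrary $U$ with $k$ fluents, and Horn tests of fixed polynomial degree in the number of operators, the exponent of $N$ must be $k-O(\sqrt k)$, whereas $k$ suffices.

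For unrestricted algorithms, we show that every relaxation of embedding that still transfers unsolvability is NP-hard. Unless FPT = W[2], the fewest fluents of an unsolvable embedded instance cannot be approximated in polynomial time within $N/g(N)$, for any computable, nondecreasing, unbounded $g$.

## 1 Introduction

Suppose that a repair requires holding two tools at once, and that picking up either tool means putting down the other. Three fluents are enough to explain why the repair is impossible. If they are buried among thousands of others in a model of a workshop, the explanation remains valid, but it may be hard to see. How much work does it take to notice that the large model has no solution?

Lequen, Cooper and Maris [12] formalised this situation through *embeddings* of STRIPS instances. They showed that an embedding of an unsolvable instance $U$ in $P$ proves $P$ unsolvable, and that deciding whether an embedding exists is NP-complete. They also proposed synthesising small embedded instances as certificates, and using minimal ones as explanations.

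Their hardness result does not settle the cost of this application. Its instances have empty goals, so they are all solvable. Moreover, a test need not exhibit an embedding. It only has to reject $P$ whenever $U$ embeds in it, and never reject a solvable instance. We say that such a test *detects* $U$. The consistency check of Bäckström, Jonsson and Ståhlberg [3] detects every $U$ with $k$ fluents by examining all projections on $k$ variables, and the heuristic $h^k$ [9] does so as well.

We first consider *Horn tests*, a class that includes these two methods and all monotone circuits. Let $P$ have $N$ fluents and $M$ operators. With no complexity assumption, we obtain the following.

- A Horn test of size $O(MN^d)$ detects every $U$ with an invariant proof of *width* at most $d$ or *length* at most $2d$. For $d\ge2$ and $M=N$, this is optimal up to polylogarithmic factors, even for one fixed $U$ with $2d-1$ fluents. The two-tool example already needs nearly cubic size.
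- For general $U$ with $k$ fluents, size $O(MN^k)$ suffices. For any fixed $\gamma\ge1$, size $O(M^\gamma N^e)$ requires $e\ge k-O(\sqrt k)$.

We then turn to unrestricted algorithms. Detection is NP-hard when $U$ is part of the input, and it is fixed-parameter tractable in the size of $U$ exactly when FPT = W[2]. The fewest fluents of an unsolvable embedded instance can be approximated in polynomial time within $N/r$ for every constant $r$. Unless FPT = W[2], no computable function increasing to infinity can replace $r$.

Section 2 gives the definitions and Section 3 the upper bound. Section 4 develops a lower-bound tool, which Sections 5 and 6 apply. Section 7 treats unrestricted algorithms, and Section 8 discusses earlier work.

## 2 Preliminaries

### 2.1 Automated planning

A STRIPS instance is a tuple $P=\langle F,I,O,G\rangle$, where $F$ is a set of fluents, $I,G\subseteq F$, and $O$ is a set of operators. We write $|P|=|F|+|O|$ and $[n]=\{1,\dots,n\}$.

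An operator $o$ consists of sets $\mathsf{pre}(o),\mathsf{eff}^+(o),\mathsf{eff}^-(o)\subseteq F$. We adopt the usual normalisation that $\mathsf{eff}^+(o)$ is disjoint from the other two. The operator is applicable in a state $s\subseteq F$ if $\mathsf{pre}(o)\subseteq s$, and then yields $s[o]=(s\setminus\mathsf{eff}^-(o))\cup\mathsf{eff}^+(o)$. The instance is *solvable* if a state containing $G$ is reachable from $I$.

**Definition 1 (Embedding [12]).** An embedding of $U=\langle F',I',O',G'\rangle$ in $P$ consists of an injection $\upsilon:F'\to F$, with image $K$, and a map $\nu:O\to O'$. It must satisfy $\upsilon(G')\subseteq G$ and $I\cap K\subseteq\upsilon(I')$. Every $o\in O$ with an effect on $K$ must satisfy
$$\upsilon(\mathsf{eff}^{\pm}(\nu(o)))=\mathsf{eff}^{\pm}(o)\cap K,\qquad \upsilon(\mathsf{pre}(\nu(o)))\subseteq\mathsf{pre}(o).$$

An unsolvable instance that embeds in $P$ is an *obstruction* of $P$.

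### 2.2 Barriers

We describe an invariant by the states that it excludes.

**Definition 2 (Barrier).** A barrier of $P$ is a family $\mathcal B$ of states, closed under supersets, such that $I\notin\mathcal B$, $G\in\mathcal B$, and $s[o]\in\mathcal B$ implies $s\in\mathcal B$ whenever $o$ is applicable in $s$.

Its *width* is the largest size of an inclusion-minimal member. Its *length* is the least number of variable occurrences in an $\{\wedge,\vee\}$-formula defining it.

Following Suda [17], the *dual* $P^*$ has initial state $F\setminus G$ and goal $F\setminus I$. Its operators $o^*$ are obtained by exchanging $\mathsf{pre}(o)$ and $\mathsf{eff}^-(o)$. The next lemma restates known facts in terms of barriers.

**Lemma 1.**

1. *$P$ is unsolvable iff it has a barrier.*
2. *If $U$ embeds in $P$ and $\mathcal B$ is a barrier of $U$, then $\{s:\upsilon^{-1}(s)\in\mathcal B\}$ is a barrier of $P$, of the same width and length.*
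3. *If $\mathcal B$ is a barrier of $P$, then $\mathcal B^*=\{s:F\setminus s\notin\mathcal B\}$ is a barrier of $P^*$. Hence $P$ is solvable iff $P^*$ is.*

*Proof.* (1) No reachable state belongs to a barrier. Conversely, if $P$ is unsolvable, the states from which the goal can be reached form a barrier.

(2) We have $\upsilon^{-1}(I)\subseteq I'$ and $\upsilon^{-1}(G)\supseteq G'$. Applying $o$ to $s$ either leaves $\upsilon^{-1}(s)$ unchanged, or changes it by a valid application of $\nu(o)$.

(3) Only the condition on transitions needs checking. Let $o^*$ be applicable in $s\notin\mathcal B^*$. Then $R=F\setminus s$ lies in $\mathcal B$ and avoids $\mathsf{eff}^-(o)$. The complement of $s[o^*]$ is $R'=(R\setminus\mathsf{eff}^+(o))\cup\mathsf{pre}(o)$. Since $R'[o]\supseteq R$, we get $R'\in\mathcal B$, so $s[o^*]\notin\mathcal B^*$. The last assertion follows from (1) and $P^{**}=P$. ∎

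### 2.3 Detection and Horn tests

**Problem 1 (Detection of an unsolvable instance $U$).**
**Input:** A STRIPS instance $P$.
**Output:** *Accept* if $P$ is solvable, and *reject* if $U$ embeds in $P$. Otherwise either answer is allowed.

A *Horn program* is a set of rules $h\leftarrow b_1,\dots,b_r$ over propositional atoms, with $r\ge0$. Some atoms are *inputs* and are never the head of a rule. The program accepts if the non-input atom $\mathsf{accept}$ can be derived from the true inputs. Its *size* is the total number of atom occurrences in its rules.

**Definition 3 (Horn test).** A Horn test for instances with $N$ numbered fluents and $M$ numbered operators is a Horn program whose inputs are
$$[f\in I],\quad[f\notin G],\quad[f\notin\mathsf{pre}(o)],\quad[f\in\mathsf{eff}^+(o)],\quad[f\notin\mathsf{eff}^-(o)].$$

Making one of these inputs true can only help solvability. This choice of polarity is the only restriction. The rules may be recursive, may use any auxiliary atoms, and may be chosen separately for each $N$ and $M$. Operators may be repeated. We can pad an instance with unused fluents and empty operators without affecting its solvability or the embeddings constructed below.

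In Sections 3 to 6, the parameters $d$, $k$ and $p$ are constants, and $\widetilde\Omega$ hides polylogarithmic factors.

## 3 An algorithm for detection

Our upper bound is the reachability computation behind $h^d$ [9], run on both $P$ and $P^*$.

**Proposition 1.** *For every $d\ge1$, there is a Horn test of size $O(MN^d)$ that detects every $U$ having a barrier of width at most $d$ or of length at most $2d$. In particular, it detects every unsolvable $U$ with at most $d$ fluents.*

*Proof.* Let $J,S,T$ range over sets of at most $d$ fluents. Take the rules
$$
\begin{aligned}
\mathsf{reach}(T)&\leftarrow\textstyle\bigwedge_{f\in T}[f\in I],\\
\mathsf{ok}(o,J,S)&\leftarrow\mathsf{reach}(S)&&(J\subseteq S),\\
\mathsf{ok}(o,J,S)&\leftarrow[f\notin\mathsf{pre}(o)]&&(J\subseteq S,\ f\in S\setminus J),\\
\mathsf{ready}(o,J)&\leftarrow\textstyle\bigwedge_{S\supseteq J}\mathsf{ok}(o,J,S),\\
\mathsf{reach}(T)&\leftarrow\textstyle\bigwedge_{J'\subseteq J}\mathsf{ready}(o,J')\wedge\bigwedge_{f\in T\setminus J}[f\in\mathsf{eff}^+(o)]\wedge\bigwedge_{f\in J}[f\notin\mathsf{eff}^-(o)]&&(J\subsetneq T),\\
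\mathsf{done}(T)&\leftarrow\mathsf{reach}(T),\\
\mathsf{done}(T)&\leftarrow[f\notin G]&&(f\in T),\\
\mathsf{accept}&\leftarrow\textstyle\bigwedge_T\mathsf{done}(T).
\end{aligned}
$$
Their total size is $O(MN^d)$. The atoms $\mathsf{ready}(o,J')$ for $J'\subseteq J$ can all be derived exactly when $\mathsf{reach}(S)$ has been derived for every $S\subseteq\mathsf{pre}(o)\cup J$ of size at most $d$.

By induction along a plan, $\mathsf{reach}(T)$ is derived for every $T$ contained in a reachable state. Indeed, if $T\subseteq s[o]$ and $T\not\subseteq s$, we use the fifth rule with $J=T\setminus\mathsf{eff}^+(o)$. So solvable instances are accepted.

Now let $P$ have a barrier $\mathcal B$ of width at most $d$. Suppose that some $\mathsf{reach}(T)$ with $T\in\mathcal B$ is derived, and take the first one. As $I\notin\mathcal B$, it comes from the fifth rule. For $s=\mathsf{pre}(o)\cup J$ we have $s[o]\supseteq T$, so $s\in\mathcal B$. Then $s$ contains some $S\in\mathcal B$ with $|S|\le d$, and $\mathsf{reach}(S)$ was derived earlier, a contradiction. Since $G$ contains a member of $\mathcal B$ of size at most $d$, the instance is rejected.

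Finally, let a formula with $L$ variable occurrences define $\mathcal B$. Exchanging $\wedge$ and $\vee$ gives a formula for $\mathcal B^*$. The widths $w,w^*$ of the two families satisfy $w+w^*\le L+1$, by induction on the formula. This is clear for a variable. For a conjunction, it follows from $w\le w_1+w_2$, $w^*\le\max(w_1^*,w_2^*)$ and $w_i\le L_i$. Disjunctions are symmetric.

So if $L\le2d$, one of $P$ and $P^*$ has a barrier of width at most $d$. Dualising merely permutes the inputs of a Horn test. We therefore run two copies of the program, on $P$ and on $P^*$, and accept if both accept. Lemma 1 concludes the proof. ∎

## 4 A lower bound for Horn programs

This section turns a locally consistent family of labellings into a lower bound on program size. The result is a lifting theorem in the spirit of Garg et al. [8]. We prove it from scratch, because we need recursion, precise exponents, and pointers on both the accepted and the rejected inputs.

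A *pattern* is a partial map from a set $V$ of positions to an alphabet $\Sigma$. A set $X\subseteq\Sigma^V$ *realises* a pattern if some element of $X$ extends it. The next lemma, proved in Appendix A, says that after discarding some strings, few positions matter for this question.

**Lemma 2.** *Fix $k\ge1$ and $\Sigma$. For each $h\in[s]$, let $X_h^0\subseteq\dots\subseteq X_h^s\subseteq\Sigma^V$. There are a nonempty $Z\subseteq\Sigma^V$ and sets $E_h\subseteq V$ of size $O(\log^k(s|V|+2))$ with the following property. For all $h,t$ and every pattern $\sigma$ on at most $k$ positions, $Z\cap X_h^t$ realises $\sigma$ iff it realises $\sigma|_{E_h}$.*

Fix disjoint finite sets $A$ and $C$ of *coordinates*, with nonempty finite alphabets $\Sigma_A$ and $\Sigma_C$. A *labelling* gives each coordinate a letter from its alphabet. A family of partial labellings, called *legal*, is *$r$-extendible* if:

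- it contains the empty labelling and is closed under restriction;
- each member defined on fewer than $r$ coordinates has a legal extension to any one further coordinate.

For $n,m\ge2$, we define two kinds of *seeds*:

- a positive seed is $\xi=(c,\chi)$, with $c\in[m]^C$ and $\chi:A\times[n]\to\Sigma_A$;
- a negative seed is $\eta=(a,\psi)$, with $a\in[n]^A$ and $\psi:C\times[m]\to\Sigma_C$.

Each seed points into the table of the other. Together they define the labelling
$$\lambda_{\xi,\eta}(i)=\chi(i,a_i)\quad(i\in A),\qquad\lambda_{\xi,\eta}(j)=\psi(j,c_j)\quad(j\in C).$$

**Lemma 3.** *Fix integers $\alpha,\beta\ge1$ with $\alpha+\beta\ge4$, and an $(\alpha+\beta-2)$-extendible legal family. Suppose that each seed determines the inputs of a Horn program in such a way that:*

1. *all positive seeds are accepted and all negative seeds are rejected;*
2. *each input $z$ has a set $\Delta_z$ of at most two coordinates such that $\lambda_{\xi,\eta}|_{\Delta_z}$ is illegal whenever $z$ is true for $\xi$ and false for $\eta$.*

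*Then the program has size $\Omega\big(\min(n^\alpha,m^\beta)/\log^{O(1)}(nm)\big)$.*

*Proof.* We may assume that the size is at most $n^\alpha$.

*Step 1: passing to a circuit.* Replace each rule body by a tree of binary AND gates, and each non-input atom by a tree of binary OR gates over its rules. Treat the two Boolean constants as inputs, for which condition 2 is vacuous. This gives a circuit, possibly with cycles, whose number $s$ of nodes is linear in the size of the program.

At time $0$ all gates are false. At time $t$, each gate is evaluated from the values of its two children at time $t-1$. Values only increase, and by time $s$ they have stabilised at the least model of the program. For each node $h$, put
$$X_h^t(c)=\{\chi: h\text{ is true at time }t\text{ on }(c,\chi)\},\qquad Y_h(a)=\{\psi: h\text{ is false at time }s\text{ on }(a,\psi)\}.$$

*Step 2: the relevant coordinates.* Let $k=\max(|A|,|C|,1)$. For each $c$, apply Lemma 2 to the chains $X_h^t(c)$, obtaining $Z(c)$ and $E_h(c)$. For each $a$, apply it to the constant chains $Y_h(a)$, obtaining $Z'(a)$ and $E'_h(a)$. All the sets $E_h(c)$ and $E'_h(a)$ have size at most some $\ell$ with $1\le\ell=O(\log^k(nm))$.

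For a pair $(a,c)$, define
$$D_h=\{i\in A:(i,a_i)\in E_h(c)\}\cup\{j\in C:(j,c_j)\in E'_h(a)\},$$
$$\Lambda_h^t=\{\lambda_{(c,\chi),(a,\psi)}:\chi\in Z(c)\cap X_h^t(c),\ \psi\in Z'(a)\cap Y_h(a)\}.$$
By Lemma 2, whether a labelling belongs to $\Lambda_h^t$ depends only on its restriction to $D_h$.

Let $h$ be a gate with children $h_1,h_2$. Suppose that $h$ is true at time $t$ on one seed and finally false on another. Whether $h$ is an AND or an OR, some child is true at time $t-1$ on the first seed and finally false on the second. Thus
$$\Lambda_h^0=\varnothing,\qquad\Lambda_h^t\subseteq\Lambda_{h_1}^{t-1}\cup\Lambda_{h_2}^{t-1}.\tag{1}$$

Call $(a,c)$ *good* if $D_{\mathsf{accept}}=\varnothing$ and, for every gate $h$, the set $D_h\cup D_{h_1}\cup D_{h_2}$ has fewer than $\alpha$ coordinates in $A$ and fewer than $\beta$ in $C$.

*Step 3: no pair is good.* Suppose that $(a,c)$ is good. We show by induction on $t$ that, for every node $h$, no $\lambda\in\Lambda_h^t$ is legal on $D_h$. Assume that such a $\lambda$ exists.

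If $h$ is an input $z$, extend $\lambda|_{D_z\cap\Delta_z}$ legally to $\Delta_z$, and keep the values of $\lambda$ outside $\Delta_z$. The result agrees with $\lambda$ on $D_z$, so it lies in $\Lambda_z^t$. It is legal on $\Delta_z$, contradicting condition 2.

If $h$ is a gate, then $t\ge1$. The set $D_h\cup D_{h_1}\cup D_{h_2}$ has at most $\alpha+\beta-2$ elements. Extend $\lambda|_{D_h}$ legally to this set, and arbitrarily to the remaining coordinates. The result lies in $\Lambda_h^t$, hence in some $\Lambda_{h_i}^{t-1}$ by (1). It is legal on $D_{h_i}$, contradicting the induction hypothesis.

However, $\Lambda_{\mathsf{accept}}^s$ is nonempty, by condition 1 and because $Z(c)$ and $Z'(a)$ are nonempty. Its members are legal on $D_{\mathsf{accept}}=\varnothing$. This contradiction shows that no pair is good.

*Step 4: counting.* Choose $a$ and $c$ independently and uniformly. Given $c$, the coordinates of $A$ fall in $D_h\cup D_{h_1}\cup D_{h_2}$ independently, each with probability at most $3\ell/n$. Given $a$, the same holds for $C$ with $3\ell/m$. Since no pair is good, a union bound gives
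$$1\le s\,2^{|A|}(3\ell/n)^\alpha+s\,2^{|C|}(3\ell/m)^\beta+\ell/n+\ell/m.$$
One of the four terms is at least $1/4$. If it is one of the first two, the required bound on $s$ follows. Otherwise $\min(n^\alpha,m^\beta)\le(4\ell)^{\alpha+\beta}$, and the bound is trivial. ∎

## 5 A tight bound for a fixed obstruction

In this section we show that Proposition 1 is optimal for $M=N$, up to polylogarithmic factors, for both width and length.

**Proposition 2.** *For every $d\ge2$, there is an unsolvable instance $U_d$ with $2d-1$ fluents and a barrier of width $d$ and length $2d-1$, such that every Horn test detecting $U_d$ on instances with $N$ fluents and $N$ operators has size $\widetilde\Omega(N^{d+1})$.*

The proof encodes a search for a clique. A plan can complete the search only if it finds nothing, and the few fluents attached to a clique are enough to block it. Intuitively, $y_v$ means that the vertex $v$ is selected, and $x_v$ that it has been dealt with.

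**Construction 1.** Let $\mathcal G$ be a graph whose vertices are partitioned into independent sets $V_1,\dots,V_{d+1}$. Write $\Gamma(v)$ for the neighbours of $v$, and $V^\circ=V_d\cup V_{d+1}$.

The instance $P_{\mathcal G}$ has a fluent $x_v$ for every vertex, and a fluent $y_v$ for every $v\in V_1\cup\dots\cup V_{d-2}$. We write $x(S)=\{x_v:v\in S\}$, and likewise $y(S)$. The initial state is empty and the goal is $x(V_1)$. The operators are as follows.

| Operator | Range | $\mathsf{pre}$ | $\mathsf{eff}^+$ | $\mathsf{eff}^-$ |
|---|---|---|---|---|
| $\mathsf{open}(i)$ | $i\le d-2$ | $\varnothing$ | $y(V_i)$ | $x(V_{i+1}\cup\dots\cup V_{d+1})$ |
| $\mathsf{close}(v)$ | $v\in V_i$, $i\le d-2$ | $\{y_v\}\cup x(V_{i+1})$ | $\{x_v\}$ | $\varnothing$ |
| $\mathsf{close}(v)$ | $v\in V_{d-1}$ | $x(\Gamma(v)\cap V^\circ)$ | $\{x_v\}$ | $\varnothing$ |
| $\mathsf{pick}(v)$ | $v\in V^\circ$ | $\varnothing$ | $\{x_v\}$ | $x(\Gamma(v)\cap V^\circ)$ |
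| $\mathsf{skip}(v,j)$ | $v\in V_i$, $j<i$, $j\le d-2$ | $\varnothing$ | $\{x_v\}$ | $y(\Gamma(v)\cap V_j)$ |
| $\mathsf{drop}(f)$ | any fluent $f$ | $\varnothing$ | $\varnothing$ | $\{f\}$ |

Let $U_d$ be the instance obtained from the complete graph on $[d+1]$, with $V_i=\{i\}$. The instance $U_2$ is the two-tool example of the introduction.

**Lemma 4.** *The following formula defines a barrier of $U_d$:*
$$x_1\vee\Big(y_1\wedge\big(x_2\vee\cdots\big(y_{d-2}\wedge(x_{d-1}\vee(x_d\wedge x_{d+1}))\big)\cdots\big)\Big).$$
*For $d=2$, it reads $x_1\vee(x_2\wedge x_3)$.*

*Proof.* The minimal satisfying sets are
$$T_i=\{y_1,\dots,y_{i-1},x_i\}\quad(i<d),\qquad T_d=\{y_1,\dots,y_{d-2},x_d,x_{d+1}\}.$$
The goal is $T_1$, and the initial state contains no $T_l$.

Suppose that $s[o]\supseteq T_l$ and $s\not\supseteq T_l$, so that $o$ adds an element of $T_l$. Any $\mathsf{open}$, $\mathsf{pick}$ or $\mathsf{skip}$ operator that adds an element of $T_l$ deletes another. Hence $o=\mathsf{close}(l)$ with $l<d$. Then $s$ contains $y_1,\dots,y_{l-1}$ and $\mathsf{pre}(o)$, so it contains $T_{l+1}$. ∎

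**Lemma 5.** *If $\mathcal G$ has a clique of size $d+1$, then $U_d$ embeds in $P_{\mathcal G}$. Otherwise $P_{\mathcal G}$ is solvable.*

*Proof.* Let $a_1,\dots,a_{d+1}$ be a clique with $a_i\in V_i$. Set $\upsilon(x_i)=x_{a_i}$ and $\upsilon(y_i)=y_{a_i}$. Map $\mathsf{open}(i)$ to $\mathsf{open}(i)$. Map $\mathsf{close}(a_i)$, $\mathsf{pick}(a_i)$ and $\mathsf{skip}(a_i,j)$ to the operators with $i$ in place of $a_i$. These satisfy Definition 1 because the $a_i$ are pairwise adjacent. Every other operator adds no fluent of the image and deletes at most one, so it can be mapped to a $\mathsf{drop}$ operator. The conditions on $I$ and $G$ are immediate.

Now suppose that there is no such clique. We prove the following claim for $i=d-1,\dots,1$.

> Let $t_1\in V_1,\dots,t_{i-1}\in V_{i-1}$ be pairwise adjacent. From any state containing $y_{t_1},\dots,y_{t_{i-1}}$, some plan achieves $x(V_i)$ without deleting these fluents or any fluent of $x(V_1\cup\dots\cup V_{i-1})$.

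We treat the vertices $v\in V_i$ in turn. Each time we achieve $x_v$ without deleting a protected fluent or a fluent of $x(V_i)$.

- If $v$ is not adjacent to some $t_j$, apply $\mathsf{skip}(v,j)$.
- Otherwise, if $i\le d-2$, apply $\mathsf{open}(i)$, then the plan for $i+1$ with $t_i=v$, then $\mathsf{close}(v)$.
- Otherwise $i=d-1$. The common neighbours of $t_1,\dots,t_{d-2},v$ in $V^\circ$ form an independent set $S$, since an edge between two of them would complete a clique. Applying $\mathsf{pick}(u)$ for all $u\in S$ therefore achieves $x(S)$. Every other $u\in\Gamma(v)\cap V^\circ$ is nonadjacent to some $t_j$, and we apply $\mathsf{skip}(u,j)$. Then $\mathsf{close}(v)$ is applicable.

The case $i=1$ gives a solution-plan. ∎

*Proof of Proposition 2.* Lemma 4 provides the barrier. Take $V_i=\{i\}\times[n]$. Construction 1 has $O(n)$ fluents and operators, whose names do not depend on the edges. So we can choose $n=\Theta(N)$ and pad.

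We apply Lemma 3 with $A=[d+1]$, $\Sigma_A=[d]$, $C=\varnothing$, $\alpha=d+1$, $\beta=1$ and $m=n^{d+1}$. The legal partial labellings are the injective ones, which form a $d$-extendible family.

A positive seed $\chi$ gives the graph in which two vertices of different parts are adjacent iff $\chi$ colours them differently. This graph has no clique of size $d+1$. A negative seed $a$ gives the graph whose only edges are those among the vertices $(i,a_i)$. We run the test on $P_{\mathcal G}$, and Lemma 5 gives condition 1.

Each input of the test is either constant or states that a certain pair $(i,u),(j,v)$, with $i\ne j$, is not an edge. If it is true for $\chi$ and false for $a$, then $u=a_i$, $v=a_j$, and coordinates $i$ and $j$ receive the same label. This is condition 2. The size is therefore $\widetilde\Omega(n^{d+1})$. ∎

## 6 Obstructions with $k$ fluents

Proposition 1 detects $U_d$ with an exponent of about half its number of fluents. We now show that no such saving is possible in general, even if the test may depend on the number of operators through any fixed polynomial.

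**Proposition 3.** *For every $p\ge3$, there is an unsolvable instance $W_p$ with $p+2\lceil\log_2p\rceil$ fluents and the following property. If Horn tests of size $O(M^\gamma N^e)$ detect $W_p$ for all $M$ and $N$, where $\gamma\ge1$ and $e\ge0$, then*
$$\sqrt e+\sqrt\gamma\ge\sqrt p.$$

**Construction 2.** Take two *counter* fluents for each of $\lceil\log_2p\rceil$ bit positions, one for each value of the bit. For $0\le j<p$, let $Q_j$ be the set of counter fluents spelling $j$ in binary. For $j\in[p-1]$, a *step-$j$ operator* has precondition $Q_{j-1}$, deletes $Q_{j-1}\setminus Q_j$, and adds $Q_j\setminus Q_{j-1}$ together with some goal fluents.

The instance $W_p$ has the counter fluents and goal fluents $g_1,\dots,g_p$. Its initial state is $Q_0$. For each $j\in[p-1]$ and $i\in[p]$, it has a step-$j$ operator adding the single goal $g_i$.

*Proof of Proposition 3.* After $j$ operators, the true counter fluents are exactly $Q_j$. So a plan has at most $p-1$ steps, each achieving one goal, and $W_p$ is unsolvable.

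Consider instances with the same counter and initial state, goal fluents $g_{i,v}$ for $(i,v)\in[p]\times[n]$, and step-$j$ operators $o_{j,u}$ for $(j,u)\in[p-1]\times[m]$. Only the goals added by each operator remain to be chosen.

Let $A$ and $C$ be disjoint copies of $[p]$ and $[p-1]$, with $\Sigma_A=C$ and $\Sigma_C=A$. A partial labelling $\lambda$ is legal if the set of pairs $(i,\lambda(i))$ and $(\lambda(j),j)$ that it defines is a matching between $A$ and $C$. This family is $(p-1)$-extendible. Indeed, a new coordinate receives its partner if it is already matched. Otherwise it receives an unmatched partner, which exists as long as there are fewer than $p-1$ pairs.

For a positive seed $(c,\chi)$, let $o_{j,u}$ add $g_{i,v}$ iff $u=c_j$ and $\chi(i,v)=j$. Then $o_{1,c_1},\dots,o_{p-1,c_{p-1}}$ is a solution-plan.

For a negative seed $(a,\psi)$, let $o_{j,u}$ add $g_{i,v}$ unless $v=a_i$ and $\psi(j,u)\ne i$. Each operator then adds exactly one of the fluents $g_{i,a_i}$. So $W_p$ embeds through $g_i\mapsto g_{i,a_i}$ and the identity on the counter.

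This gives condition 1 of Lemma 3. The only nonconstant inputs are the atoms $[g_{i,v}\in\mathsf{eff}^+(o_{j,u})]$. If one is true for the positive seed and false for the negative seed, then $u=c_j$, $v=a_i$, $\lambda(i)=j$ and $\lambda(j)\ne i$. This is illegal, so condition 2 holds.

We may assume $\gamma\le p$. Put $\beta=\lceil\sqrt{\gamma p}\,\rceil$ and $\alpha=p+1-\beta$. Take $n=q^\beta$ and $m=q^\alpha$, with $q\to\infty$. Lemma 3 gives size $\widetilde\Omega(q^{\alpha\beta})$, while the assumed size is $O(q^{\gamma\alpha+e\beta})$. Hence
$$e\ge\alpha\left(1-\frac\gamma\beta\right)\ge(p-\sqrt{\gamma p})\left(1-\sqrt{\gamma/p}\right)=(\sqrt p-\sqrt\gamma)^2.\qquad∎$$

Taking $p=k-2\lceil\log_2k\rceil$ and recalling Proposition 1, we obtain the following.

**Corollary 1.** *Fix $\gamma\ge1$. The infimum of the exponents $e$ for which Horn tests of size $O(M^\gamma N^e)$ detect all unsolvable instances with at most $k$ fluents lies between $k-O(\sqrt k)$ and $k$.*

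Both lower bounds rely on the polarity restriction in Definition 3. The particular instances of Section 5 can be told apart more quickly by fast matrix multiplication. Those of this section can be told apart by the linear relaxation of set cover.

## 7 Complexity results for unrestricted algorithms

### 7.1 Relaxations of embedding

One might hope to escape NP-completeness by comparing instances through a more permissive relation. Call a relation $\preceq$ a *sound relaxation of embedding* if:

- $U\preceq P$ whenever $U$ embeds in $P$;
- $P$ is unsolvable whenever $U\preceq P$ and $U$ is unsolvable.

**Proposition 4.** *Both statements below hold, even if all operators have at most two effects.*

1. *Every sound relaxation of embedding is NP-hard to decide.*
2. *With $U$ part of the input, Problem 1 can be solved in time $f(|U|)\,|P|^{O(1)}$ for some computable $f$ iff FPT = W[2].*

Two effects are necessary for this hardness, unless P = NP. With one effect per operator, deleting operators are useless, and solvability can be decided in polynomial time.

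We reduce from Hitting Set: given a family $\mathcal S$ of subsets of $[n]$ and an integer $d\ge2$, is there a set of at most $d$ elements meeting every member of $\mathcal S$? This problem is NP-complete, and W[2]-complete with parameter $d$ [7].

**Construction 3.** The instance $P_{\mathcal S}$ has fluents $x_{i,v}$ for $i\le d$ and $y_{i,v}$ for $i<d$, where $v\in[n]$. We call $i$ their *level*. Each such fluent $z$ has a partner $\bar z$. The initial state consists of the barred fluents, and the goal is $\{x_{1,v}:v\in[n]\}$.

To *set* $z$ is to add $z$ and delete $\bar z$, and to *unset* it is the reverse. Every $z$ has an unsetting operator with no precondition. The setting operators are as follows.

- One sets $y_{i,v}$ and requires $\bar x_{j,u}$ for all $j>i$ and $u\in[n]$.
- For $i<d$, one sets $x_{i,v}$ and requires $y_{i,v}$ and all $x_{i+1,u}$.
- For each $S\in\mathcal S$ with $v\notin S$, one sets $x_{d,v}$ and requires $\bar y_{i,u}$ for all $i<d$ and $u\in S$.

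The instance $H_d$ is defined in the same way with the second index omitted, except for the last item. In its place, for each $i<d$, there is an operator setting $x_d$ with precondition $\{\bar y_i\}$. Thus $H_d$ has $4d-2$ fluents and $5d-4$ operators.

**Lemma 6.** *$H_d$ is unsolvable. If $\mathcal S$ has a hitting set of size at most $d$, then $H_d$ embeds in $P_{\mathcal S}$. Otherwise $P_{\mathcal S}$ is solvable.*

*Proof.* In every reachable state of either instance, exactly one of $z$ and $\bar z$ is true.

We check by induction that no reachable state of $H_d$ contains a set $T_i=\{y_1,\dots,y_{i-1},x_i\}$. Setting $y_i$ requires every $x_j$ with $j>i$ to be false. Setting $x_d$ requires some $y_i$ to be false. Setting $x_i$ with $i<d$ can complete $T_i$ only from a state containing $T_{i+1}$. As the goal is $T_1$, the instance is unsolvable.

Let $\{a_1,\dots,a_d\}$ be a hitting set, with repetitions allowed. Map the fluents of level $i$ of $H_d$ to those with second index $a_i$. An operator setting $x_{d,a_d}$ comes from a set $S$ with $a_d\notin S$. Then $a_i\in S$ for some $i<d$, so the operator requires $\bar y_{i,a_i}$ and has a counterpart in $H_d$. Every other operator affecting the image is mapped to the operator of the same name. This is an embedding.

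Suppose now that there is no hitting set. Consider a reachable state in which no unbarred fluent of level $\ge i$ is true, and in which each level $j<i$ has exactly one true fluent $y_{j,t_j}$. We show, by downward induction on $i$, that some plan has the net effect of setting all $x_{i,v}$.

For $i=d$ and each $v$, some $S\in\mathcal S$ misses $\{t_1,\dots,t_{d-1},v\}$, and the corresponding operator is applicable. For $i<d$, we handle each $v$ in turn: set $y_{i,v}$, run the plan for $i+1$, set $x_{i,v}$, and then unset $y_{i,v}$ and all $x_{i+1,u}$. The case $i=1$ solves $P_{\mathcal S}$. ∎

*Proof of Proposition 4.* By Lemma 6, a hitting set exists iff $H_d\preceq P_{\mathcal S}$, and iff a detection algorithm rejects $(H_d,P_{\mathcal S})$. This proves the first statement and the forward direction of the second.

For the converse, view $P$ as a relational structure whose elements are its fluents and operators. Definition 1 is then expressed by a sentence $\exists z_1\cdots\exists z_k\,\forall o\,\theta$, where $z_1,\dots,z_k$ are the images of the fluents of $U$. The formula $\theta$ is quantifier-free and depends only on $U$, since the choice of $\nu(o)$ is a disjunction over the operators of $U$. Model checking for sentences of this form, parameterised by their length, is in W[2] [7, Ch. 7]. So if FPT = W[2], we can decide in the stated time whether $U$ embeds in $P$. ∎

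### 7.2 Smallest obstructions

For an unsolvable $P$ with $N$ fluents, let $\kappa(P)$ be the least number of fluents of an obstruction of $P$. To *approximate $\kappa$ within $\rho$* is to output a number between $\kappa(P)$ and $\rho\,\kappa(P)$.

**Proposition 5.** *On unsolvable instances with $N$ fluents:*

1. *for every constant integer $r\ge1$, $\kappa$ can be approximated in polynomial time within $\max(1,N/r)$;*
2. *unless P = NP, it cannot be approximated in polynomial time within $N^{1-\varepsilon}$, for any $0<\varepsilon<1$;*
3. *unless FPT = W[2], it cannot be approximated in polynomial time within $N/g(N)$, for any computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N_{>0}$.*

*Statements 2 and 3 hold even with at most two effects per operator.*

*Proof.* (1) The projection of $P$ on a set $K$ of fluents is obtained by intersecting every component with $K$, and it embeds in $P$. An obstruction with image $K$ also embeds in this projection, which is then unsolvable. So trying all projections on at most $r$ fluents either determines $\kappa(P)$ or shows that $\kappa(P)>r$. In the latter case we output $N$.

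(2, 3) Let $P_{\mathcal S}$ have $N_0$ fluents, and let $L\ge N_0$. Add fluents $w_1,\dots,w_L$, all initially false, and add $w_L$ to the goal. For each $j<L$, add an operator that requires $w_j$ and adds $w_{j+1}$. The resulting instance $P$ has $N\le2L$ fluents. It is unsolvable, because nothing adds $w_1$.

If a hitting set exists, $H_d$ still embeds, so $\kappa(P)<4d$.

If none exists, we claim that $\kappa(P)\ge L$. Otherwise the image of some obstruction misses some $w_j$. By Lemma 1, $P$ then has a barrier $\mathcal B$ in which membership does not depend on $w_j$. A solution-plan for $P_{\mathcal S}$ reaches a state $s\notin\mathcal B$, so $s\cup\{w_j\}\notin\mathcal B$. But the new operators lead from that state to the goal, a contradiction.

An approximation within $\rho$ therefore decides Hitting Set whenever $4d\rho<L$. For statement 2, any $L\ge N_0$ with $L>(8d)^{1/\varepsilon}$ will do, and the reduction is polynomial. For statement 3, let $L_d$ be the least integer with $g(L_d)>8d$, and take $L=\max(N_0,L_d)$. This gives a fixed-parameter algorithm for Hitting Set. ∎

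## 8 Related work

Projections were used to detect unsolvability by Bäckström, Jonsson and Ståhlberg [3] and by Ståhlberg [16], and to explain it by Sreedharan et al. [15]. Lequen, Cooper and Maris [12] introduced embeddings and proved that finding one is NP-complete. We know of no earlier lower bound for tests that are only required to accept solvable instances and to reject those with a small obstruction. Kaczmarczyk and Schierreich [10] recently proved that planning width cannot be approximated within $N^{1-\varepsilon}$ unless P = NP. That parameter concerns optimal plans of solvable instances, and differs from both $\kappa$ and barrier width.

In verification, Lahiri and Qadeer [11] and Feldman et al. [6] proved $\Sigma_2^P$-hardness for inferring invariants of systems whose transitions are given by formulas. The idea of enumerating candidates in lexicographic order, so that a solution yields an invariant, comes from this line of work. Constructions 1 and 3 realise it with STRIPS operators, in such a way that the embedded instance stays fixed while the search space grows.

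The ingredients of Proposition 1 are due to Haslum and Geffner [9] and to Suda [17], who traces the duality to earlier work of Massey and Pettersson.

Lower bounds for monotone circuits separating cliques from colourable graphs are due to Razborov [14] and to Alon and Boppana [1]. For nonrecursive tests, Proposition 2 would follow from Lemma 5 and their bound for cliques of fixed size. Nakayama and Maruoka [13] related the approximation method to circuits with cycles. Extendible families are the characterisation of resolution width by Atserias and Dalmau [2]. Garg et al. [8] lifted width to monotone circuit size, and de Rezende and Vinyals [5] sharpened the parameters. In those theorems all pointers belong to one side, whereas Proposition 3 needs pointers on both.

None of our results relies on the Exponential Time Hypothesis, on whose status see [4].

## 9 Conclusion

We have measured the cost of exploiting an embedded unsolvable instance without having to locate it. For Horn tests on instances with $N$ fluents and $N$ operators, barriers of width $d\ge2$, or of length $2d-1$ or $2d$, cost $N^{d+1}$ up to polylogarithmic factors. For general obstructions with $k$ fluents, and a fixed polynomial dependence on the number of operators, Horn tests cannot improve the exponent of exhaustive enumeration by any constant factor. For unrestricted algorithms, no sound relaxation of embedding avoids NP-hardness, and smallest obstructions admit essentially no nontrivial approximation unless FPT = W[2].

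Two questions remain open. When $M=N$, we only know that the Horn exponent for $k\ge3$ fluents lies between $\lfloor(k+3)/2\rfloor$ and $k+1$. We also do not know whether a non-monotone method, such as linear programming, can detect all obstructions with $k$ fluents in time $M^{O(1)}N^{(1-\varepsilon)k}$ for some fixed $\varepsilon>0$.

## Appendix A. Proof of Lemma 2

All patterns in this proof have at most $k$ positions. Write $[\tau]$ for the set of strings extending $\tau$. The number $R$ of triples $(h,t,\tau)$ is at most $s(s+1)(|V||\Sigma|+1)^k$. Densities are taken in $\Sigma^V$.

*Choice of $Z$.* Start with $Z=\Sigma^V$. While some set $Z\cap X_h^t\cap[\tau]$ is nonempty and has density less than $1/R$, remove it from $Z$. Each triple is used at most once, so the total density removed is less than $1$. At the end, $Z$ is nonempty, and each of these sets is either empty or has density at least $1/R$.

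*Choice of $E_h$.* Fix $h$. Suppose that $Z\cap X_h^t\cap[\tau]$ is nonempty for some $t$, and let $Z_\tau$ be this set for the least such $t$. Call a pattern *missing for $\tau$* if its domain is disjoint from that of $\tau$ and $Z_\tau$ does not realise it. Missing patterns are nonempty.

Take a maximal collection of missing patterns with pairwise disjoint domains, and let $r$ be its size. A uniformly random string extends these patterns independently, each with probability at least $|\Sigma|^{-k}$. No string of $Z_\tau$ extends any of them. Therefore
$$1/R\le(1-|\Sigma|^{-k})^r,\qquad\text{so}\qquad r\le|\Sigma|^k\ln R.$$
Let $E(\tau)$ be the union of their domains. It has size $O(\log R)$, and by maximality it meets the domain of every pattern missing for $\tau$. If $Z_\tau$ is undefined, put $E(\tau)=\varnothing$.

Build a tree of patterns whose root is the empty pattern. The children of a pattern $\tau$ with fewer than $k$ positions are its extensions by one position of $E(\tau)$, with any letter. The tree has depth at most $k$ and branching $O(\log R)$. Let $E_h$ be the union of the domains of its nodes. Then $|E_h|=O(\log^kR)$, as required.

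*Verification.* A set realising $\sigma$ clearly realises $\sigma|_{E_h}$. Conversely, suppose that $Z\cap X_h^t$ realises $\sigma|_{E_h}$. Let $\tau$ be a deepest node of the tree with $\tau\subseteq\sigma$. Its domain lies in $E_h$, so $Z\cap X_h^t$ realises $\tau$. Hence $Z_\tau$ is defined, and $Z_\tau\subseteq Z\cap X_h^t$ because the chain is increasing.

If $\tau=\sigma$, we are done. Otherwise $\tau$ has fewer than $k$ positions and none of its children is contained in $\sigma$. So the domain of $\sigma\setminus\tau$ avoids $E(\tau)$, and $\sigma\setminus\tau$ is not missing for $\tau$. Some element of $Z_\tau$ therefore extends both $\tau$ and $\sigma\setminus\tau$, and it realises $\sigma$ in $Z\cap X_h^t$. ∎
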